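# The Bang-Bang Principle for a Damped String with Algebraic Coefficients Is Equivalent to Darboux Integrability

Claude

*Autonomous unpublished manuscript*

This paper determines when a viscously damped string with fixed ends can reach, by a distributed force taking only the values ±1, every state that it can reach by a force bounded by 1. For algebraic coefficients, this holds for every time horizon if and only if the equation has finite progressing waves in both directions. The same condition is necessary and sufficient for the existence of optimal controls in all feasible problems with a convex terminal cost and continuous, possibly nonconvex, integral costs and constraints on the control. An example shows that "algebraic" cannot be replaced by "analytic."

## 1. Introduction

Kucuk and Yildirim [1] give a maximum principle for damped hyperbolic equations in one space dimension with distributed controls and integral constraints. Their sufficiency theorem needs no convexity in the control, but it presupposes controls that satisfy the principle. One may therefore ask for which coefficients optimal controls exist without such convexity.

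For linear ordinary differential equations, Lyapunov's convexity theorem yields LaSalle's bang-bang principle [2] and Neustadt's existence theorem [3]. With infinitely many terminal conditions, Lyapunov's theorem holds only under the criterion of Kingman and Robertson [4]. The closest earlier work is [6], where Bressan and Flores prove a bang-bang theorem and an existence theorem for the classical wave equation by means of marginal integrals. For boundary controls the bang-bang principle already fails for that equation [7].

Wave equations whose solutions are finite sums of progressing waves were studied by Laplace and Darboux [8] and later in [9]. Their undamped members are tied to soliton theory. In [10], the rational Korteweg–de Vries potentials are characterized among decaying rational potentials by trivial monodromy. In [11], meromorphic continuation of a potential is derived from Gevrey bounds on its formal scattering data.

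The present paper shows that, for strings with algebraic coefficients, the control question and the integrability question have the same answer (Theorem 10). The main point is necessity. The bang-bang principle produces arbitrarily short pulses that leave no wake, and continuing these pulses over the Riemann surface of the coefficients forces the progressing wave expansion to terminate. To my knowledge, no such converse was known.

## 2. Mathematical Formulation of the Problem

Consider the second-order, viscously damped member of the class in [1],

$$\mu(x)w_{tt}+m_0(x)w_t-(p(x)w_x)_x+n_0(x)w=f,\qquad \mu,p>0, \tag{1}$$

on a compact interval with fixed ends. Put $z=\int\sqrt{\mu/p}\,dx$, $\varrho=(\mu p)^{1/4}$, and $u=\varrho w$. Then

$$Lu:=u_{tt}+2a(z)u_t-u_{zz}+q(z)u=b(z)f\quad\text{on }\Omega=(0,\ell)\times(0,T), \tag{2}$$

with $u=0$ at $z=0,\ell$. Here $a=m_0/(2\mu)$, $q=n_0/\mu+\varrho_{zz}/\varrho$, $b=\varrho/\mu$, and $\ell$ is the travel time along the string. Primes denote $d/dz$. Two assumptions are used.

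**(A1)** The functions $a,q,b\in C^\infty[0,\ell]$ are real, and $b>0$.

**(A2)** The form $dz$ and the functions $a,q$ are pullbacks of a meromorphic 1-form $\omega$ and two meromorphic functions on a compact Riemann surface $X$, under a holomorphic map from a complex neighborhood of $[0,\ell]$ to $X$.

Assumption (A1) is in force throughout. Assumption (A2) holds if $\mu,m_0,p,n_0$ are algebraic functions analytic on the closed interval, for instance polynomials. It also holds if $a,q$ are rational in $z$, rational in one exponential $e^{cz}$, or elliptic with common periods.

Initial data and external excitation only translate the terminal state, so they are taken to be zero. If $e^{t\mathcal A}$ is the group of (2) on $\mathcal H=H_0^1\times L^2$, the terminal state is

$$Sf=(u(T),u_t(T))=\int_0^Te^{(T-t)\mathcal A}(0,bf(\cdot,t))\,dt. \tag{3}$$

The map $S:L^2(\Omega)\to\mathcal H$ is bounded, and $u\in H^1(\Omega)\cap C(\overline\Omega)$.

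## 3. Formulation of the Control Problem

A measurable control is admissible if $|f|\le1$. The problem is to minimize

$$\Phi(Sf)+\iint_\Omega H_0(z,t,f)\,dz\,dt \tag{4}$$

under finitely many constraints $\iint H_i(z,t,f)\le c_i$ or $\iint H_i(z,t,f)=c_i$. The function $\Phi:\mathcal H\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, and the $H_i$ are continuous on $\overline\Omega\times[-1,1]$. The problem is feasible if some admissible control of finite cost satisfies the constraints.

**Definition 1.** A force $f\in L^\infty(\Omega)$ is *silent* if $Sf=0$. It is *carried* by a set if it vanishes outside that set. Three properties are considered:

- $(\mathrm B_T)$: for every admissible $f$ there is $g$ with $|g|=1$ a.e. and $Sg=Sf$.
- $(\mathrm E_T)$: every feasible problem (4) has a minimizer.
- $(\mathrm N_T)$: every subset of $\Omega$ of positive measure carries a nonzero silent force.

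**Definition 2.** The string is *transparent*, or Darboux integrable, if

$$y''=Qy,\qquad Q=\lambda^2+2a(z)\lambda+q(z), \tag{5}$$

has solutions $e^{\lambda z}P_+(z,\lambda)$ and $e^{-\lambda z}P_-(z,\lambda)$, where $P_\pm$ are nonzero polynomials in $\lambda$ with smooth coefficients.

In this case $Lu=0$ has the progressing wave solutions

$$u=P_+(z,\partial_t)\phi(t+z)+P_-(z,\partial_t)\psi(t-z). \tag{6}$$

An example is $a=0$, $q=-2\operatorname{sech}^2z$, with $P_\pm=\lambda\mp\tanh z$.

## 4. Necessary and Sufficient Conditions for the Bang-Bang Principle

The first lemma adapts the criterion of [4], using the extreme point argument of [5].

**Lemma 3.** *Properties $(\mathrm N_T)$ and $(\mathrm E_T)$ are equivalent, and they imply $(\mathrm B_T)$.*

*Proof.* Assume $(\mathrm N_T)$. Take finitely many admissible controls $f_j$ and measurable weights $\theta_j\ge0$ with sum 1. The weights giving the same values of $S\sum\theta_jf_j$ and of all $\iint\sum\theta_jH_i(f_j)$ form a convex weak* compact set. Choose an extreme point of this set.

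Suppose two of its weights, say $\theta_1,\theta_2$, exceed some $\varepsilon>0$ on a set $A$ of positive measure. Shrink $A$ so that $f_1-f_2$ is either zero or bounded away from zero there. Splitting $A$ into disjoint subsets shows that the bounded functions $e$ carried by $A$ with $e(f_1-f_2)$ silent form an infinite-dimensional space. Some nonzero such $e$, with $|e|\le\varepsilon$, satisfies $\iint e\,[H_i(f_1)-H_i(f_2)]=0$ for all $i$. The weights $(\theta_1\pm e,\theta_2\mp e)$ then contradict extremality.

The given values are therefore attained by one control that equals some $f_j$ at each point. Taking $f_1=1$, $f_2=-1$ gives $(\mathrm B_T)$.

Along a subsequence of a minimizing sequence, the vectors $(f,H_0(f),H_1(f),\dots)$ converge weak*. The limit lies a.e. in the convex hull of the curve traced by this vector for $-1\le f\le1$. By Carathéodory's theorem and measurable selection, it is a finite mixture of the above kind. Since $\Phi$ is weakly lower semicontinuous, $(\mathrm E_T)$ follows.

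Conversely, if $(\mathrm N_T)$ fails, some compact set $A$ of positive measure carries no nonzero silent force. Put $f^*=1_{\Omega\setminus A}$ and minimize

$$\|Sf-Sf^*\|_{L^2\times L^2}^2+\iint_\Omega\big[1-f^2+\operatorname{dist}((z,t),A)(1-f)\big]. \tag{7}$$

For $f_n=f^*+1_A\operatorname{sgn}\sin nt$ the integral vanishes, and $Sf_n\to Sf^*$ by the Riemann–Lebesgue lemma for the Bochner integral (3). So the infimum is zero. A control of zero cost would differ from $f^*$ by a nonzero silent force carried by $A$. □

A *characteristic square* is a square with sides parallel to the axes of the coordinates $(t\pm z)/2$. An *$\varepsilon$-grid* is a translate of $\varepsilon\mathbb Z^2$ in these coordinates.

**Lemma 4.** *Suppose that, on each closed characteristic square in $(0,\ell)\times\mathbb R$, the restrictions of smooth solutions of $Lu=0$ to an $\varepsilon$-grid span a space of dimension $o(\varepsilon^{-2})$, uniformly in the grid, along a sequence $\varepsilon\to0$. Then $(\mathrm N_T)$ holds for all $T$. Every transparent string satisfies this hypothesis.*

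*Proof.* By time reversal, the dimension bound also holds for solutions of the adjoint equation $L^*v=0$. Given $A$ of positive measure, take a characteristic square $R\subset\Omega$ with $|A\cap R|>0$.

Averaged over translations $\tau\in[0,\varepsilon)^2$, the number of grid points in $A\cap R$ is $c\varepsilon^{-2}$ with $c>0$. For a suitable $\varepsilon$ there is thus a finite set $\Gamma\subset\varepsilon\mathbb Z^2$, with more points than the dimension bound, such that $\tau+\Gamma\subset A\cap R$ for a set of $\tau$ of positive measure.

For these $\tau$, choose a unit vector $(e_g(\tau))_{g\in\Gamma}$ orthogonal to all vectors $(v(\tau+g))_{g\in\Gamma}$. The Gram–Schmidt process, applied to a uniformly dense sequence of adjoint solutions, makes the choice measurable. Set $bf=e_g(\tau)$ at $\tau+g$ and $f=0$ elsewhere. By Fubini's theorem and Green's formula,

$$0=\iint bfv=\int_0^\ell\big[(u_t+2au)v-uv_t\big](z,T)\,dz$$

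for every adjoint Dirichlet solution with terminal data in $C_c^\infty(0,\ell)$. Hence $f$ is silent.

Now let the string be transparent. The leading coefficients of $P_\pm$ are nonzero multiples of $\exp(\pm\int a)$, so the Wronskian $W(\lambda)$ of the two solutions is a nonzero polynomial. Prescribing the Cauchy data of (6) on the vertical diagonal of a square gives a constant-coefficient differential system for translates of $\phi,\psi$. Its determinant is $\pm W(\partial_t)$, so it is solvable. By uniqueness in the sideways Cauchy problem, every smooth solution in the square has the form (6).

On each line $t\pm z=\text{const}$, the corresponding term of (6) lies in the span of the coefficients of $P_\pm$. The dimension on a grid is therefore $O(\varepsilon^{-1})$. □

A *Cantor square of size $\delta$* is a set $A=\{t+z\in K_+,\ t-z\in K_-\}$, where $K_\pm$ are compact nowhere dense sets of positive measure lying within $\delta$ of $(T\pm\ell)/2$. Let $(\mathrm C_T)$ mean that all sufficiently small Cantor squares carry a nonzero silent force. Clearly $(\mathrm N_T)$ implies $(\mathrm C_T)$.

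**Lemma 5.** *If $T<\ell$, then $(\mathrm B_T)$ implies $(\mathrm C_T)$.*

*Proof.* The plan is to construct a control that cannot be altered outside $A$ without changing its terminal state.

Let $\bar a$ be the mean of $a$, and put $\alpha_0(z)=\int_0^z(a-\bar a)$ and $e_\pm=\exp(\bar at\mp\alpha_0)$. For $2\ell$-periodic $\phi$ define

$$v[\phi]=e_+\phi(t+z)-e_-\phi(t-z).$$

For smooth $\phi$ this vanishes at $z=0,\ell$, and

$$L^*v[\phi]=(L^*e_+)\phi(t+z)-(L^*e_-)\phi(t-z).$$

If $d$ is silent with response $u$, then $\iint bd\,v[\phi]=\iint uL^*v[\phi]$. Integration by parts in $t$ gives

$$\Big|\iint bd\,v[\phi]\Big|\le C_d\|\phi\|_*,\qquad \|\phi\|_*=\sup_{|s|\le2\ell}\Big|\int_0^s\phi\Big|. \tag{8}$$

By mollification, (8) holds for all bounded periodic $\phi$.

Let $K=(K_+\cup K_-)+2\ell\mathbb Z$ and fix $\kappa>\sup|\alpha_0'|$. Call $\phi$ *simple* if its zero set is $K$ and $e^{-\kappa s}\phi(s)$ takes finitely many values on $[0,2\ell)$.

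A simple function can be changed on an arbitrarily small set into a simple function with arbitrarily small $\|\cdot\|_*$. To do so, divide the period into short intervals $I$. In each, choose a very short subinterval $I'$ that misses $K$ and has $\int_{I\setminus I'}\phi\ne0$. On $I'$ substitute the multiple of $e^{\kappa s}$ that makes the integral over $I$ zero. The new norm is at most $2\|\phi\|_\infty\max|I|$.

Iterate this with rapidly shrinking exceptional sets. The result is a sequence of simple functions $\phi_n$, eventually equal at almost every point to a function $\phi$, with

$$\|\phi_n\|_*\to0,\qquad \|\phi_n\|_\infty\,\big|\{\phi_n\ne\phi\}\cap[0,2\ell)\big|\to0. \tag{9}$$

Put $v=v[\phi]$. If exactly one of $\phi(t\pm z)$ vanishes, then $v\neq0$. If neither vanishes, $v=0$ confines the strictly increasing function $\kappa z-\alpha_0(z)$ to a countable set. Thus, up to a null set, $v=0$ exactly where both $t\pm z$ lie in $K$. Each coordinate of such a point is within $\delta$ of that of a point $(j\ell/2,\,T/2+j'\ell/2)$ with $j+j'$ odd. If $2\delta<\min(T,\ell-T)$, only $j=1$, $j'=0$ occurs in $\Omega$. The zero set of $v$ is then $A$.

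Apply $(\mathrm B_T)$ to $f^*=\operatorname{sgn}v$ to obtain $g$, and let $d=f^*-g$. This force is silent and $dv\ge0$. By (8) and (9), the integral of $bdv$ over $\{v[\phi_n]=v\}$ tends to zero. Fatou's lemma gives $dv=0$ a.e. So $d$ is carried by $A$, where $|d|=1$. □

In Lemmas 6–9, assume (A2) and $(\mathrm C_T)$ for some $T$. Measure $z$ from the midpoint of the string, and let $\alpha=\int_0^za\,dz$. Let $X^\circ$ be $X$ without the zeros and poles of $\omega$ and the poles of $a,q$. A path from the midpoint is *$\delta$-clear* if each of its points is the center of a $z$-disc of radius $3\delta$ immersed in $X^\circ$.

For either sign, set $s=(t\pm z)/2$, $\xi=z\mp s$, and $u=e^{\pm\alpha}U(\xi,s)$. Then $Lu=0$ becomes

$$U_{\xi s}+2a(\xi\pm s)U_\xi+h_\pm(\xi\pm s)U=0,\qquad h_\pm=a'\pm(a^2-q). \tag{10}$$

**Lemma 6.** *For each sign and each small $\delta>0$ there is $U\not\equiv0$, holomorphic in $|\xi|<2\delta$ with values in $C[0,\delta]$, such that*

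$$U_\xi(\xi,s)=-\int_{s_0}^s e^{-2\int_\sigma^sa(\xi\pm\tau)d\tau}\,h_\pm(\xi\pm\sigma)U(\xi,\sigma)\,d\sigma \tag{11}$$

*for both $s_0=0$ and $s_0=\delta$. The pulse*

$$y_\pm(z,\lambda)=e^{\pm(\lambda z+\alpha(z))}\int_0^\delta U(z\mp s,s)e^{-2\lambda s}\,ds \tag{12}$$

*solves (5), is not identically zero, and continues along every $\delta$-clear path. At each fixed point of the path it is entire in $\lambda$, and*

$$|y_\pm|+|y_\pm'|\le C(1+|\lambda|)\,e^{\pm\operatorname{Re}(\lambda z)+2\delta|\lambda|}. \tag{13}$$

*Proof.* Take a nonzero silent force on a Cantor square of size less than $\delta$. By finite propagation speed, forward and backward in time, its response $u$ is supported in the surrounding characteristic square. After a time translation, this square lies in $\{0<s<\delta,\ |\xi|<\delta\}$.

The function $u$ is continuous and nonzero, and $K_\pm$ are nowhere dense. Hence there is an open interval of $\xi$ on which the force vanishes for all $s$ but $U$ does not vanish identically. Integrating (10) from either end in $s$ gives (11) on this interval.

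With $s_0=0$, (11) is a linear differential equation in $C[0,\delta]$ with a bounded operator coefficient holomorphic in $\xi$. So $U$ continues to the $2\delta$-discs along each clear path. By the identity theorem, it still vanishes near $s=0,\delta$ and still satisfies the other version of (11).

Extended by zero in $s$, the continued function gives a nonzero solution of $Lu=0$ for real $|z|<\delta$, compactly supported in $t$. Formula (12) is $\frac12\int ue^{-\lambda t}dt$, so it solves (5) and is not identically zero. The bound (13) follows from (12). □

The Riccati equation $r'+r^2=Q$ has unique formal solutions $\hat r_\pm=\pm(\lambda+a)+O(1/\lambda)$ in descending powers of $\lambda$. As in [12], put

$$\hat G=(\hat r_+-\hat r_-)^{-1}=\sum_{n\ge0}G_n\lambda^{-n-1},\qquad G_0=\tfrac12,\quad G_1=-\tfrac a2.$$

Then $\hat G'=(\hat r_++\hat r_-)\hat G$ and $\hat G''=2(Q+\hat r_+\hat r_-)\hat G$. Like every product of two solutions of (5), $\hat G$ satisfies

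$$G'''=4QG'+2Q'G. \tag{14}$$

Each $G_n$ is a differential polynomial in $a,q$ of weight $n$, where $a$, $q$, $d/dz$ have weights 1, 2, 1. In particular, $G_n$ is meromorphic on $X$ and holomorphic on $X^\circ$. Write $Y_n=(G_n,G_n',G_n'')$.

**Lemma 7.** *For small $\delta$, the pulses satisfy $y_\pm(0,\cdot)\not\equiv0$, and $y_\pm'(0,\lambda)/y_\pm(0,\lambda)=\pm\lambda+O(1)$ as $\lambda\to\infty$ along almost every ray. Moreover, for every $\varepsilon>0$,*

$$|Y_n(0)|\le C_\varepsilon\,\varepsilon^n n!. \tag{15}$$

*Proof.* Only countably many straight rays from the midpoint leave $X^\circ$ in finite length, since the finite integrals of $\omega$ to the removed points take countably many values. Choose four unit complex numbers $\vartheta_j$ such that the lines $z\in\vartheta_j\mathbb R$ stay in $X^\circ$ and the interiors of the sectors $\Sigma_j=\{\operatorname{Re}(\lambda\vartheta_j)\ge|\lambda|/2\}$ cover $\mathbb C\setminus\{0\}$. Fix $\Lambda\ge3$, and take $\delta<1/4$ so small that the segments $[-\Lambda\vartheta_j,\Lambda\vartheta_j]$ are clear.

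The WKB theorem [14, 15] gives solutions on the $j$th segment, holomorphic for large $\lambda\in\Sigma_j$, with

$$\chi_j^\pm=e^{\pm(\lambda z+\alpha)}(1+O(1/\lambda)),\qquad (\chi_j^\pm)'/\chi_j^\pm\sim\hat r_\pm,$$

uniformly and to all orders. Let $r_j^\pm(\lambda)$ be these logarithmic derivatives at $z=0$. The Wronskian of $y_\pm$ and $\chi_j^\pm$ does not depend on $z$. Evaluating it at $\mp\Lambda\vartheta_j$ and using (13) gives

$$y_\pm'(0,\lambda)-r_j^\pm y_\pm(0,\lambda)=O\big(|\lambda|e^{-(\Lambda-2\delta)|\lambda|}\big)\quad\text{in }\Sigma_j.$$

If $y_\pm(0,\cdot)\equiv0$, Liouville's theorem gives $y_\pm'(0,\cdot)\equiv0$, which is impossible.

By the Ahlfors–Heins theorem [16], if $F\not\equiv0$ is entire of exponential type at most $\tau$ and bounded on the imaginary axis, then $|\lambda|^{-1}\log|F(\lambda)|$ has a limit at least $-\tau$ along almost every ray. Apply this to $y_\pm(0,\cdot)$ with $\tau=2\delta$. On almost every ray in $\Sigma_j$,

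$$y_\pm'(0,\lambda)/y_\pm(0,\lambda)-r_j^\pm=O\big(e^{-(\Lambda-1)|\lambda|}\big). \tag{16}$$

This proves the first assertion.

The rest is the Ramis–Sibuya argument [13]. The functions

$$(r_j^+-r_j^-)^{-1}\big(1,\ r_j^++r_j^-,\ 2Q(0,\lambda)+2r_j^+r_j^-\big)$$

are asymptotic to $\sum Y_n(0)\lambda^{-n-1}$. Join them along four rays on which (16) holds. The resulting function $Y$ is piecewise holomorphic for $|\lambda|\ge R_0$, with jumps $O(e^{-(\Lambda-2)|\lambda|})$, and

$$Y_n(0)=\lim_{R\to\infty}\frac1{2\pi i}\oint_{|\lambda|=R}\lambda^nY\,d\lambda.$$

Deforming the contour onto $|\lambda|=R_0$ and the four rays gives $|Y_n(0)|\le CR_0^n+Cn!(\Lambda-2)^{-n}$. Since $\Lambda$ is arbitrary, (15) follows. □

**Lemma 8.** *Let $\omega$ be holomorphic at $\mathfrak p\in X$, and put $Z=\int_{\mathfrak p}\omega$ near $\mathfrak p$. Then $a=O(|Z|^{-1})$, $q=O(|Z|^{-2})$, and the pole orders of the $G_n$ at $\mathfrak p$ are bounded independently of $n$.*

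*Proof.* In a local coordinate, $Z=\zeta^k$ with $k\ge1$. Let $\gamma\ge1$ be the least number for which $a=O(|Z|^{-\gamma})$ and $q=O(|Z|^{-2\gamma})$.

Write (14) as $Y'=(B_0+B_1\lambda+B_2\lambda^2)Y$. Let $M=\sum M_j(z)\lambda^j$ be its fundamental matrix with $M=I$ at $z=0$. It is of exponential type in $\lambda$, locally uniformly in $z$. Then

$$Y_n(z)=\sum_{j\ge0}M_j(z)Y_{n+j}(0). \tag{17}$$

Indeed, the series converges locally uniformly by (15). Both sides satisfy $Y_n'=B_0Y_n+B_1Y_{n+1}+B_2Y_{n+2}$ and agree at $0$ for all $n$, so all their derivatives agree there.

Approach $\mathfrak p$ by a fixed path, an arc of a fixed circle, and a radius. With $\kappa=|\lambda|+|Z|^{-\gamma}$, both $|Q|$ and the radial derivative of $\kappa$ are $O(\kappa^2)$. Apply Gronwall's inequality to $\kappa|y|+|y'|$ for solutions of (5), and take products of solutions. This gives

$$|M|\le e^{C|\lambda|}\Theta(|Z|),\qquad \Theta(\rho)=C\exp\Big(C\int_\rho^1\sigma^{-\gamma}d\sigma\Big).$$

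Hence $|M_j|\le\Theta\,(eC)^j/j!$. Insert this and (15), with $\varepsilon$ small, into (17). Since $\sum_j2^{-j}(n+j)!/j!=2^{n+1}n!$,

$$|G_n|\le C\,n!\,\Theta(|Z|). \tag{18}$$

If $\gamma=1$, then $\Theta$ is a fixed power, and the lemma follows.

Suppose $\gamma>1$. Along $\zeta>0$, the limits $a_*=\lim Z^\gamma a$ and $q_*=\lim Z^{2\gamma}q$ are not both zero. Terms of $G_n$ containing a derivative are $o(|Z|^{-n\gamma})$. The limits $g_n=\lim Z^{n\gamma}G_n$ are therefore given by the constant-coefficient formula

$$\sum g_n\lambda^{-n-1}=\tfrac12(\lambda^2+2a_*\lambda+q_*)^{-1/2}.$$

The right side has a nonzero singular point, so $\limsup|g_n|^{1/n}>0$.

On the other hand, each nonzero $g_n$ is the leading Laurent coefficient of $G_n$. Cauchy's inequality on the circle $|Z|^{1-\gamma}=n$, with (18), gives

$$|g_n|\le C^nn^n\,n^{-n\gamma/(\gamma-1)}.$$

Thus $|g_n|^{1/n}\to0$, a contradiction. □

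**Lemma 9.** *The functions $a$ and $q$ are holomorphic at every pole of $\omega$.*

*Proof.* Place the pole at $\zeta=\infty$, so that $\omega=(c+O(1/\zeta))\zeta^{k-1}d\zeta$ with $c\ne0$ and $k\ge0$. Suppose $\gamma=\max(\deg a,\frac12\deg q)>0$, where degrees are taken in $\zeta$, and put $\nu=\gamma+k$.

Consider a ray $\arg\zeta=\text{const}$, reached by a fixed path and a circular arc. If $a$ has a pole, exclude the finitely many directions in which its leading term is purely imaginary. A shift of $z$ by at most $3\delta$ multiplies $\zeta$ by $1+O(\delta)$. So for small $\delta$ the path is clear, and $\operatorname{Re}a$ is bounded on one side in its $3\delta$-neighborhood.

Take $s_0=0$ in (11) if $\operatorname{Re}a$ is bounded below, and $s_0=\delta$ if it is bounded above. The kernel is then $O(|\zeta|^{2\gamma})$. The Picard series along the path is of Volterra type in both variables, so its $j$th term is at most $C_U(C\delta|\zeta|^{2\gamma+k})^j/(j!)^2$. Consequently $|U|\le C_U\exp(C_0\sqrt\delta\,|\zeta|^\nu)$, where $C_0$ depends on neither $\delta$ nor $U$.

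For $\lambda_0\in\mathbb C$, let $\tilde y_\pm$ be the first nonzero Taylor coefficient of $y_\pm$ at $\lambda_0$. It solves (5) with $\lambda=\lambda_0$, and (12) gives

$$|\tilde y_\pm|\le C\,|e^{\pm(\lambda_0z+\alpha)}|\exp\big(C_0\sqrt\delta\,|\zeta|^\nu\big). \tag{19}$$

Recall the classical asymptotics at an irregular singular point [14, 15]. If $Q$ has degree $d>0$, then $\int\sqrt Q\,dz\sim\beta\zeta^{d/2+k}$ with $\beta\ne0$. On each ray inside a sector where $\operatorname{Re}(\beta\zeta^{d/2+k})\ne0$, every nonzero solution satisfies $\log|y|\sim\pm|\operatorname{Re}(\beta\zeta^{d/2+k})|$. The decaying solutions form a one-dimensional space, and these spaces differ for adjacent sectors.

*Case 1: $\deg q<2\gamma$.* Then $\deg a=\gamma$, $\alpha\sim c'\zeta^\nu$ with $c'\neq0$, and $z=o(|\zeta|^\nu)$. Choose $\lambda_0$ with $0<d<2\gamma$. Choose a nonexcluded ray inside a sector on which $\operatorname{Re}(c'\zeta^\nu)<0$. For small $\delta$, (19) gives $\log|\tilde y_+|\le-c''|\zeta|^\nu$ for large $|\zeta|$, with $c''>0$. This is impossible, since $d/2+k<\nu$.

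*Case 2: $\deg q=2\gamma$.* Then $d/2+k=\nu$, and $\beta$ does not depend on $\lambda_0$. Fix nonexcluded rays in two adjacent sectors. By (19),

$$|\tilde y_+\tilde y_-|\le C\exp(2C_0\sqrt\delta\,|\zeta|^\nu).$$

For a small $\delta$ independent of $\lambda_0$, at least one of $\tilde y_\pm$ must therefore decay on each ray. Hence $\tilde y_+$ and $\tilde y_-$ are linearly independent for every $\lambda_0$.

It follows that $y_+y_-/(y_+'y_--y_+y_-')$, taken at $z=0$, is entire in $\lambda$. An entire quotient of functions of exponential type has exponential type. By Lemma 7, this quotient is asymptotic to $1/(2\lambda)$ on almost every ray. The Phragmén–Lindelöf theorem makes it bounded, hence constant, which contradicts this asymptotic behavior. □

**Theorem 10 (bang-bang principle).** *Under (A1) and (A2), the following are equivalent:*

*(a) the string is transparent;*

*(b) $(\mathrm B_T)$ holds for every $T>0$;*

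*(c) $(\mathrm B_T)$ holds for some $T\in(0,\ell)$;*

*(d) $(\mathrm E_T)$ holds for every $T>0$;*

*(e) $(\mathrm E_T)$ holds for some $T>0$.*

*The implications from (a) to the other statements require only (A1).*

*Proof.* Lemmas 3 and 4 show that (a) implies (b) and (d), and these imply (c) and (e), respectively. By Lemmas 3 and 5, either (c) or (e) gives $(\mathrm C_T)$ for some $T$. It remains to derive (a) from Lemmas 6–9.

At a pole of $\omega$ the vector field $d/dz$ is holomorphic, so all $G_n$ are holomorphic there by Lemma 9. At the finitely many other possible poles, their orders are bounded by Lemma 8. Since $X$ is compact, the $G_n$ span a finite-dimensional space.

For functions in this space, (14) is a finite linear system with coefficients in $\mathbb C[\lambda]$. It has the nonzero solution $\hat G$ over the field $\mathbb C((1/\lambda))$. It therefore has a nonzero solution $P(z,\lambda)$ that is polynomial in $\lambda$, say of degree $N$. By (14), the leading coefficient is constant, and it may be taken to be 1.

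Direct differentiation shows that $D=P'^2-2PP''+4QP^2$ depends only on $\lambda$. It also shows that $\mathcal By=2Py'-P'y$ solves (5) whenever $y$ does, and that

$$2P\,\big[y'\,\mathcal By-y\,(\mathcal By)'\big]=(\mathcal By)^2-Dy^2. \tag{20}$$

Let $y=y_+$ be a pulse with small $\delta$. The bracket is a Wronskian, so it is an entire function of $\lambda$ alone. Evaluating it at the points $z=-3\vartheta_j$ of Lemma 7 and using (13) shows that it tends to zero in every $\Sigma_j$. Hence it vanishes identically.

By (20), the polynomial $D$ is the square of a meromorphic function. Thus $D=\Delta^2$ for a polynomial $\Delta=2\lambda^{N+1}+\cdots$.

The functions $r_\pm=(P'\pm\Delta)/(2P)$ solve $r'+r^2=Q$ and equal $\pm\lambda+O(1)$ uniformly on the string. The solutions of (5) with Cauchy data $(2P,\,P'\pm\Delta)$ at $z=0$ are entire in $\lambda$. For large $\lambda$ they equal

$$2P(0,\lambda)\exp\int_0^zr_\pm=e^{\pm\lambda z}\,O(|\lambda|^N).$$

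By Liouville's theorem they have the form required in Definition 2. □

**Corollary 11.** *Each of the following criteria is necessary and sufficient for properties (a)–(e).*

*(i) If $q$ is constant and (A2) holds, the criterion is that $a$ is constant and $a^2=q$ (Heaviside's distortionless line). In particular, for $u_{tt}+2a(z)u_t-u_{zz}=f$, every algebraic damping $a\not\equiv0$ analytic on $[0,\ell]$ destroys these properties.*

*(ii) If $a=\sigma/Z$ and $q=l(l+1)/Z^2$, where $Z=z+c>0$ on the string and $l\ge-\frac12$, the criterion is that $l+\sigma$ and $l-\sigma$ are nonnegative integers.*

*(iii) For $x^\kappa w_{tt}-w_{xx}=f$ on a compact subinterval of $(0,\infty)$, with $\kappa$ real, the criterion is that $\kappa=-4j/(2j+1)$ for some $j\in\mathbb Z$.*

*Proof.* (i) Assume (a)–(e). For constant $q$, equation (14) reads

$$G_n'''=4G_{n+2}'+8aG_{n+1}'+4a'G_{n+1}+4qG_n'.$$

Suppose $G_n$ has exact order $|Z|^{-d}$, $d>0$, at a point as in Lemma 8. The left side then has pole order $d+3$ in $Z$. Since $a=O(1/|Z|)$, one of $G_{n+1},G_{n+2}$ has pole order at least $d+1$. Iterating contradicts Lemma 8.

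Together with Lemma 9, this shows that $a=-2G_1$ has no poles and is constant. Transparency makes $\hat r_+=\sqrt Q$ rational in $\lambda$, so $q=a^2$. Conversely, if $q=a^2$ with $a$ constant, then $e^{\pm(\lambda+a)z}$ solve (5).

(ii) Up to a scalar series in $1/\lambda$, the formal solution with exponential factor $e^{\lambda z}$ is $e^{\lambda z}\sum c_jZ^{\sigma-j}\lambda^{-j}$, where $c_0=1$ and

$$2(j+1)c_{j+1}=(\sigma+l-j)(\sigma-l-1-j)c_j.$$

The powers of $Z$ are linearly independent. So some nonzero multiple terminates exactly when $\sigma+l$ or $\sigma-l-1$ is a nonnegative integer. For the other direction, replace $\sigma$ by $-\sigma$. Of the four resulting pairs, all but $(l+\sigma,\,l-\sigma)$ have a negative sum.

(iii) For $\kappa\ne-2$, the reduction to (2) gives case (ii), after a reflection if necessary, with $\sigma=0$ and $l+\frac12=1/|\kappa+2|$. For $\kappa=-2$ it gives $a=0$, $q=\frac14$, which (i) excludes. □

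The exponents in (iii) are the classical exponents for which the special Riccati equation is solved by a terminating expansion.

**Proposition 12.** *There is a nontransparent string with real-analytic periodic coefficients and $a>0$ for which $(\mathrm B_T)$ and $(\mathrm E_T)$ hold for all $T$.*

*Proof.* For large $c$, put

$$F(z)=e^{-2cz}\Big(2+\sum_{j\ge1}e^{-4^j}\cos(2^jz)\Big),\qquad a=-\frac{F'}{2F}>0,\qquad q=a^2+a'.$$

Then $h_+=0$. By (10), every smooth solution on a characteristic square has

$$U=\phi(s)+\int_{\xi_0}^\xi F(\eta+s)\psi(\eta)\,d\eta.$$

On a grid of mesh $2\pi2^{-j}$, the cosines of frequency at least $2^j$ are constant in $s$. The functions $s\mapsto F(\eta+s)$ therefore span a space of dimension at most $2j$ on the grid. The solutions span a space of dimension $O(j2^j)=o(4^j)$, and Lemmas 3 and 4 apply.

Suppose the string were transparent. Equation (5) has the solution $e^{\lambda z}F^{-1/2}$. Taking its Wronskian with $e^{-\lambda z}P_-$ gives $B'-2\lambda B=W(\lambda)F$, where $B=F^{1/2}P_-=\sum B_j\lambda^j$ and $W=\sum W_j\lambda^j$ is a nonzero polynomial. Thus $B_j'-2B_{j-1}=W_jF$. Applying $(\partial_z/2)^j$ and summing over $j$ gives $W(\partial_z/2)F=0$. This is impossible, because $F$ contains infinitely many distinct exponentials. □

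## 5. Conclusion

For a viscously damped string with algebraic coefficients, three properties coincide: the bang-bang principle for all horizons, the existence of minimizers in all feasible problems (4), and Darboux integrability. Every other such string admits, for each horizon, a problem (7) without a minimizer. That problem has a quadratic terminal cost and a continuous control cost, the separated form used in the sufficiency theorem of [1].

Proposition 12 shows that the equivalence does not extend to all analytic coefficients, and their classification remains open. It is also not decided here whether $(\mathrm B_T)$ for a single horizon $T\ge\ell$ forces transparency under (A2). The fourth-order equations of [1] are not treated.
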